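\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{\mathrm{KL}}

\title{On the Storage Capacity and the Limiting Precision\\ of Weight Quantization in Large Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight quantization is used to fit as much of a language model as possible into a given memory. We ask how much knowledge a quantized model can hold, and answer for the ReLU feed-forward block of a Transformer, with both layers quantized, in the Gaussian model of factual recall. The capacity has a closed form in the precisions of the two layers, and it has a phase transition. Let $R^*\approx0.906$ be the positive root of $4^R=1+4R\ln2$. With at most $R^*$ bits per weight, the block can store one bit of knowledge in every bit of memory and recall every fact. No architecture can do better. Above $R^*$, every quantization format wastes a fraction of its bits, and the least possible fraction tends to one half. Weights in $\{-1,+1\}$ reach at least $95\%$ of the information-theoretic limit. The constructions, and their optimality up to $R^*$, hold for vocabularies of polynomial size or larger. The matching upper bound above $R^*$ is proved for superpolynomial vocabularies.
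\end{abstract}

\section{Introduction}\label{sec:intro}

The weights of Large Language Models (LLMs) are now stored with four bits, two bits, or less~\cite{bitnet}. Zhang~\cite{zhang} recently asked how expressive power degrades with the number of bits and what the limiting precision is. On the basis of universal approximation, that paper argues for $1.58$ bits. Universal approximation places no limit on the size of the model, however, so it cannot compare two precisions at equal memory. Such a comparison needs a measure of expressive power that is known together with its leading constant.

The measure used in practice is the number of facts that a model can store. Experiments find that it grows linearly with the number of weights, with a slope that depends on the precision~\cite{allenzhu}. Empirical scaling laws likewise describe quantization through an effective number of weights~\cite{kumar,panferov}. For nonlinear blocks, theory has determined the capacity up to logarithmic or constant factors~\cite{nichani,dugan}, and these factors hide the whole effect of the precision. We therefore study three questions.
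\begin{enumerate}
\item How many facts can a quantized nonlinear block store?
\item How does this number degrade as bits are removed from either layer?
\item Is there a limiting precision, below which nothing more is gained at equal memory?
\end{enumerate}

We use the standard model of factual recall, defined in Subsection~\ref{subsec:model}. There are $N$ facts and a vocabulary of $V$ tokens, so the facts carry about $N\ln V$ nats. They are stored in a Multi-Layer Perceptron (MLP) block of dimension $d$ and hidden width $h$. Each of its two matrices has $P=hd$ weights. We let $d\to\infty$ with
\begin{equation}\label{eq:regime}
h=\Theta(d),\qquad V\ge N,\qquad \ln V=d^{o(1)},\qquad \frac{N\ln V}{P}\to\alpha\in(0,\infty).
\end{equation}
The first layer has $r_1$ nats per weight and the second has $r_2$. A precision of $R$ bits means $r=R\ln2$. Let $x\ge1$ solve $x-1-\ln x=2r_1$, and put
\begin{equation}\label{eq:capacity}
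\alpha^*(r_1,r_2)=\begin{cases} r_1+r_2, & e^{2r_2}\le x,\\[2pt] \dfrac x2\left(1-e^{-2r_2}\right), & e^{2r_2}>x.\end{cases}
\end{equation}
Since $y-1-\ln y$ increases for $y\ge1$, the first case is equivalent to $e^{2r_2}\le1+2(r_1+r_2)$.

\begin{theorem}[Storage Capacity]\label{thm:capacity}
Assume Eq.~\eqref{eq:regime} and fix $r_1,r_2\in(0,\infty)$.
\begin{itemize}
\item[i)] If $\alpha<\alpha^*(r_1,r_2)$, there is a quantization format of rates $(r_1,r_2)$ that, with probability tending to one, contains a ReLU block recalling all $N$ facts.
\item[ii)] Let $\alpha>\alpha^*(r_1,r_2)$, and suppose that $e^{2r_2}\le x$ or that $\ln V/\ln d\to\infty$. Then this probability tends to zero for every format of rates $(r_1,r_2)$ and every activation function.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:capacity} answers the first two questions. Its upper bound covers every training method, including quantization-aware training. The two layers behave differently. The capacity is unbounded in $r_1$, but it saturates exponentially in $r_2$. In the saturated range it is proportional to $1-4^{-R_2}$, where $R_2$ is the number of bits per weight in the second layer. This is the functional form that Kumar et al.~\cite{kumar} fitted to trained LLMs. Table~\ref{tab:summary} compares the theorem with earlier results.

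\begin{table}[ht]
\centering
\caption{Studies on storage capacity.}\label{tab:summary}
\small
\begin{tabular}{llll}
\toprule
Studies & Models & Weights & Accuracy of the capacity\\
\midrule
\cite{krauth,gutfreund} & one neuron & discrete & replica prediction\\
\cite{barnfield,giorlandino} & linear map & real & order proved, constant predicted\\
\cite{nichani} & linear map, MLP & real & up to logarithmic factors\\
\cite{dugan} & MLP & real & up to constant or logarithmic factors\\
Theorem~\ref{thm:capacity} & ReLU MLP & any rates $(r_1,r_2)$ & leading constant\\
\bottomrule
\end{tabular}
\end{table}

Now give both layers $R$ bits per weight. The \emph{efficiency} of a block that recalls $N$ facts is $N\log_2V/(2PR)$, the number of bits of knowledge per bit of memory.

\begin{theorem}[Limiting Precision]\label{thm:limit}
Assume Eq.~\eqref{eq:regime}, and let $R^*=0.906\ldots$ be the positive root of $4^R=1+4R\ln2$.
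\begin{itemize}
\item[i)] For $0<R\le R^*$, every efficiency below $1$ is attainable. No model of any architecture attains an efficiency above $1$.
\item[ii)] For $R>R^*$ and $\ln V/\ln d\to\infty$, the supremum of the attainable efficiencies is $x(1-4^{-R})/(4R\ln2)$. This is less than $1$, and it tends to $1/2$ as $R\to\infty$.
\item[iii)] Efficiency $0.95$ is attainable at $R=1$ with all but $o(P)$ weights in $\{-1,+1\}$. The other weights and the biases occupy $o(P)$ bits.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:limit} answers the third question. In the setting of part ii), lowering the precision to $R^*$ and enlarging the block increases the knowledge held in a fixed memory, and lowering it further gains nothing. For storage, the limiting precision thus lies below one bit, and sign weights suffer no collapse.

Section~\ref{sec:pre} gives the model and reviews earlier work. Section~\ref{sec:sketch} explains the ideas, and Section~\ref{sec:main} states the technical results and deduces the two theorems. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} discusses what remains open. The appendices contain the full proofs.

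\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$ and $\sigma(t)=t_+=\max\{t,0\}$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$. Positive constants $c,C$ do not depend on $d$. We put $\tau=\sqrt{2\ln V}$. By Eq.~\eqref{eq:regime}, we have $N=d^{2-o(1)}$, $\tau=d^{o(1)}$ and $\tau^2\ge2\ln N$.

\noindent\textbf{Norms.} The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $S$ is $\Pi_S$.

\noindent\textbf{Gaussian Measures.} The standard Gaussian law on $\R^k$ is $\gamma_k$, and $g$ is a standard normal variable. Let $I(y)=(y-1-\ln y)/2$. The probability that a $\chi^2_n$ variable is at least $yn$ (for $y\ge1$), or at most $yn$ (for $y\le1$), is at most $e^{-nI(y)}$. For fixed $y$ it equals $e^{-nI(y)+o(n)}$. We write $W_2$ for the quadratic Wasserstein distance. Talagrand's inequality~\cite{talagrand} states that $W_2(\nu,\gamma_n)^2\le2\,\KL(\nu\|\gamma_n)$. If $\nu$ has density $L$ with respect to $\gamma_n$, it follows that
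\begin{equation}\label{eq:talagrand}
W_2(\nu,\gamma_n)^2\le2\left(\E_{\gamma_n}L^2-1\right).
\end{equation}

\noindent\textbf{Random Matrices.} We use Gaussian concentration, the Hoeffding and Bernstein inequalities, and two facts from~\cite{vershynin}. An $n\times m$ matrix $X$ with independent centered rows of sub-Gaussian norm at most $K$ satisfies $\|X\|\le CK\sqrt{n+m}$ w.h.p. If the rows have common covariance $\Sigma$ and $n\ge m\to\infty$, then $\|X^\top X/n-\Sigma\|\le CK^2\sqrt{m/n}$ w.h.p.

\subsection{Weight Quantization of the MLP Block}\label{subsec:model}

The keys $e_1,\dots,e_N$ and the token embeddings $u_1,\dots,u_V$ are independent with law $\gamma_d$. Fact $i$ says that the answer to key $e_i$ is token $i$. The key represents the vector that attention passes to the MLP. The embeddings are frozen and do not count as memory. A superpolynomial $V$ models answers that consist of many tokens. We write $U$ for the $N\times d$ matrix with rows $u_1,\dots,u_N$.

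The block computes
\begin{equation}\label{eq:mlp}
f(e)=A\,\sigma(Be+b_0)+a_0,\qquad B\in\R^{h\times d},\quad A\in\R^{d\times h}.
\end{equation}
It \emph{recalls} fact $i$ if $\ip{u_i}{f(e_i)}>\ip{u_v}{f(e_i)}$ for every $v\ne i$.

A \emph{format} consists, for each $d$, of a set $\mathcal B$ of first layers $(B,b_0)$ and a set $\mathcal A$ of second layers $(A,a_0)$. Both are fixed before the data are drawn. The format has \emph{rates} $(r_1,r_2)$ if
\[
\ln|\mathcal B|\le(r_1+o(1))P\quad\text{and}\quad\ln|\mathcal A|\le(r_2+o(1))P .
\]
This covers integer and floating-point grids, group scales, sparsity patterns and vector quantizers. A learned codebook is covered once its description is counted.

\subsection{Related Works}

Associative memories were developed as a model of Transformer weights in~\cite{bietti,cabannes}. Nichani, Lee and Bietti~\cite{nichani} showed that linear maps and MLPs store a number of facts proportional to their size, up to logarithms. Dugan et al.~\cite{dugan} gave more efficient MLP constructions. For real linear maps, Barnfield et al.~\cite{barnfield} and Giorlandino, Goldt and Maillard~\cite{giorlandino} place the threshold at $N\ln N\approx d^2/2$. This agrees with the limit $r_1\to0$, $r_2\to\infty$ of Eq.~\eqref{eq:capacity}.

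Discrete weights have a long history in statistical physics. Sompolinsky~\cite{sompolinsky} analyzed clipped Hebbian weights. Krauth and M\'ezard~\cite{krauth} and Gutfreund and Stein~\cite{gutfreund} predicted the capacity of one neuron. Barkai and Kanter~\cite{barkai} predicted one bit per weight for parity machines. For the symmetric binary perceptron, the first-moment threshold was established through planted models~\cite{perkins,abbe}. These works concern binary outputs.

For quantized networks, Ou, Schenkel and B\"olcskei~\cite{ou} proved that deep ReLU networks approximate Lipschitz functions with optimal memory up to a constant factor. Chakrabarti, Pitassi and Alman~\cite{chakrabarti} separated consecutive arithmetic precisions in one-layer Transformers. Rate-distortion theory describes the rounding of a given matrix~\cite{harbuzova,lifar}. Here there is no given matrix, and the quantized weights are chosen freely for the task.

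Our proof combines quiet planting~\cite{achlioptas}, the truncated second moment used in soft covering~\cite{han}, and Talagrand's inequality. The use of weakly correlated candidates follows the random energy model~\cite{derrida}, and the final repair is a weighted Hebbian rule.

\section{Proof Sketches}\label{sec:sketch}

A unit vector has inner product about $\tau$ with the best of $V$ random embeddings. Recalling $N$ facts therefore requires the normalized outputs to have a total squared correlation of about $N\tau^2=2\alpha P$ with their answers. Each of the $h$ neurons has to supply $2\alpha d$ of it.

A neuron with activation pattern $w\in\R^N$, $|w|=1$, sees the Gaussian vector $z=U^\top w\in\R^d$. With a high ReLU threshold, its $e^{r_1d}$ possible input rows give weakly correlated patterns. The best one has $|z|^2\approx xd$, because $I(x)=r_1$. The output column then quantizes $z$ and keeps a fraction $1-e^{-2r_2}$ of this energy. This explains the second case of Eq.~\eqref{eq:capacity}. When $r_2$ is small, it is better to choose the row so that $z$ also points toward an available column. This gives the first case.

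The difficulty is to do this for $\Theta(d)$ neurons on the same data, while spreading the gain evenly over the facts. We reverse the order of sampling. We first draw the neurons independently, and then plant the desired vector $z$ of each into $U$. Planting one neuron changes the law of $U$ by $o(1)$ in $W_2$. Planting is also a contraction in $W_2$, so planting all neurons changes the law by $o(d)=o(\sqrt P)$. The true data are therefore close to data that an explicit random network recalls. A linear memory of $o(P)$ bits removes the remaining errors.

For the upper bound, a fixed first layer confines the outputs to a subspace of dimension about $P$. Among $e^{r_1P}$ such subspaces, none captures more than $xP$ of the energy of $U$. The obstacle is that recall does not depend on the length of each output. Normalizing the outputs changes the subspace in a way that depends on the second layer. We show that only $e^{o(P)}$ essentially different subspaces arise from each first layer.

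\section{Main Results}\label{sec:main}

\subsection{Storage by Block Formats}

Fix a block length $k$ and the following objects.
\begin{itemize}
\item A finite set $\mathcal C=-\mathcal C$ of unit vectors in $\R^k$.
\item A law $\kappa$ on $\R^k$ whose density $p_0$ with respect to $\gamma_k$ is even and bounded.
\item An odd measurable map $Q:\R^k\to\R^k$ that takes $M$ values outside a null set, with $\E_\kappa\ip{z}{Q(z)}>0$.
\end{itemize}

\begin{theorem}\label{thm:block}
Assume Eq.~\eqref{eq:regime}, and suppose that
\begin{equation}\label{eq:conditions}
\KL(\kappa\|\gamma_k)<\ln|\mathcal C|\qquad\text{and}\qquad\alpha<\frac{\left(\E_\kappa\ip{z}{Q(z)}\right)^2}{2k\,\E_\kappa|Q(z)|^2}.
\end{equation}
Then some format of rates $(k^{-1}\ln|\mathcal C|,\;k^{-1}\ln M)$ contains w.h.p.\ a ReLU block that recalls all facts. Apart from $o(P)$ entries and one scale per layer, the rows of $B$ are concatenations of elements of $\mathcal C$, and the columns of $A$ are concatenations of values of $Q$. All other parameters occupy $o(P)$ bits.
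\end{theorem}

Only the size of $\mathcal C$ enters Theorem~\ref{thm:block}. Its geometry plays no role.

To prepare the proof, scale $Q$ so that $\E_\kappa|Q|^2=k$, and assume for now that $k$ divides $d$. Define the threshold $\theta>0$ by $e^{\theta^2/2}=\tau^{16}$, and put
\[
\psi(t)=\Lambda\big(\sigma(t-\theta)-\E\sigma(g-\theta)\big),\qquad\Lambda^{-2}=\operatorname{Var}\sigma(g-\theta),\qquad\xi_1=\Lambda^2\,\PP(g>\theta)^2 .
\]
Thus $\psi$ is $\Lambda$-Lipschitz, and $\psi(g)$ has mean zero and variance one. The Gaussian tail gives $\Lambda^{-2}=\Theta(\theta^{-3}e^{-\theta^2/2})$ and $\PP(g>\theta)=\Theta(\theta^{-1}e^{-\theta^2/2})$. Hence
\begin{equation}\label{eq:scales}
\Lambda=\tau^{8+o(1)}=d^{o(1)},\qquad\xi_1=\tau^{-16+o(1)}=d^{-o(1)}.
\end{equation}

Let $b\in\R^d$ be the unit vector obtained by concatenating $d/k$ independent uniform elements of $\mathcal C$ and multiplying by $\sqrt{k/d}$. Its activation pattern is
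\[
w(b)=N^{-1/2}\big(\psi(\ip{b}{e_i})\big)_{i\in[N]},\qquad\hat w=w/|w| .
\]
Let $z\sim\kappa^{\otimes d/k}$ be independent of $b$. Given the keys, \emph{planting a neuron} is the Markov kernel
\[
\mathcal K:\quad X\longmapsto(\mathrm{Id}-\hat w\hat w^\top)X+\hat wz^\top,\qquad X\in\R^{N\times d}.
\]
Let $\Gamma$ be the standard Gaussian law on $\R^{N\times d}$. The next two lemmas inherit the conditions of Theorem~\ref{thm:block}.

\begin{lemma}\label{lem:transport}
With the expectation taken over the keys, $\E\,W_2(\Gamma,\Gamma\mathcal K^h)\le C\xi_1d$.
\end{lemma}

Let $(b_l,z_l)$, $l\in[h]$, be the variables of the $h$ planting steps. Let $B$ and $Z$ have rows $b_l$ and $z_l$. Let the $l$-th column of $A$ be $Q$ applied to each block of $z_l$. The map $F(e)=A\psi(Be)/\sqrt{hd}$ has the form of Eq.~\eqref{eq:mlp}, and its output bias is determined by $A$.

\begin{lemma}\label{lem:margin}
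The network $F$ can be coupled with the data so that w.h.p.\ there are nonnegative vectors $\delta\in\R^N$ and $t\in\R^V$ with
\begin{equation}\label{eq:margin}
\ip{u_i-u_v}{F(e_i)}\ge1-\delta_i-t_v\qquad\text{for all }i\in[N]\text{ and }v\ne i,
\end{equation}
and
\begin{equation}\label{eq:deficits}
|\delta|\le d\tau^{-6},\qquad|t|\le\sqrt d\,\tau^{-5},\qquad\delta_i\ge4t_i\ \ (i\le N),\qquad t_v=0\ \ (v>N).
\end{equation}
\end{lemma}

The vector $\delta$ records facts that are too weak, and $t$ records tokens that are too strong. A few unused coordinates suffice to correct both.

\begin{lemma}\label{lem:repair}
Let $\delta,t$ be fixed nonnegative vectors satisfying Eq.~\eqref{eq:deficits}. Let $D=(1+o(1))d/\tau^2$, and let $e_i',u_v'\sim\gamma_D$ be independent. With high probability, uniformly in $\delta$ and $t$, there is an affine map $F':\R^D\to\R^D$ with coefficients bounded by $d^{C}$ such that
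\[
\ip{u_i'-u_v'}{F'(e_i')}\ge\delta_i+t_v-o(1)\qquad\text{for all }i\in[N]\text{ and }v\ne i .
\]
\end{lemma}

The three lemmas are proved in Appendices~\ref{app:transport}--\ref{app:repair}, and Appendix~\ref{app:block} combines them into Theorem~\ref{thm:block}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:capacity} i).}
Fix $y>1$ and $r'>0$, and define $s>0$ by $s^2=1-e^{-2r'}$. Let $M$ be the largest even integer not exceeding $e^{kr_2}$. Draw $M/2$ independent uniform unit vectors in $\R^k$, and let $\mathcal D$ consist of them and their negatives. Put
\[
\Omega=\Big\{z\in\R^k:\ |z|^2\ge yk,\ \max_{a\in\mathcal D}\ip az\ge s|z|\Big\}.
\]
A spherical cap of cosine $s$ has measure $e^{-kr'+o(k)}$ as $k\to\infty$. Also $1-(1-p)^n\ge\frac12\min\{1,np\}$. Averaging over $\mathcal D$, we find a choice with
\[
-\ln\gamma_k(\Omega)\le k\big(I(y)+(r'-r_2)_++o(1)\big).
\]
Let $\kappa$ be $\gamma_k$ conditioned on $\Omega$. Its density is even and bounded, and $\KL(\kappa\|\gamma_k)=-\ln\gamma_k(\Omega)$. Let $Q(z)$ be the maximizing $a\in\mathcal D$. Let $|\mathcal C|$ be the largest even integer not exceeding $e^{kr_1}$. For a large fixed $k$, Eq.~\eqref{eq:conditions} holds whenever
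\[
I(y)+(r'-r_2)_+<r_1\qquad\text{and}\qquad\alpha<ys^2/2 .
\]
If $e^{2r_2}>x$, take $r'=r_2$ and $y$ slightly below $x$. Otherwise put $y_0=1+2(r_1+r_2)$ and $r'=\frac12\ln y_0\ge r_2$. Then $I(y_0)+r'-r_2=r_1$ and $y_0s^2/2=r_1+r_2$, so we take $y$ slightly below $y_0$. In both cases every $\alpha<\alpha^*$ is reached. \hfill$\square$

\subsection{Expressive Degradation}

The upper bound holds for a larger class of models than Eq.~\eqref{eq:mlp}. All sets below are fixed before the data are drawn.

\begin{theorem}\label{thm:upper}
Assume Eq.~\eqref{eq:regime}.
\begin{itemize}
\item[(1)] Let $\mathcal F$ be a set of at most $e^{(r+o(1))P}$ measurable maps $\R^d\to\R^d$. If $\alpha>r$, then w.h.p.\ no $f\in\mathcal F$ recalls all facts.
\item[(2)] Let $m=h+1$. Let $\mathcal B$ be a set of at most $e^{(r_1+o(1))P}$ measurable maps $\phi:\R^d\to\R^m$, and let $\mathcal A$ be a set of at most $e^{(r_2+o(1))P}$ matrices in $\R^{d\times m}$. If
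\[
\liminf\frac{N\ln(V/d)}P>\alpha^*(r_1,r_2),
\]
then w.h.p.\ no map $A\phi$ with $A\in\mathcal A$ and $\phi\in\mathcal B$ recalls all facts. The same holds for $\mathcal A=\R^{d\times m}$, with $x/2$ in place of $\alpha^*$.
\end{itemize}
\end{theorem}

Part (1) is the usual counting bound. Part (2) shows that even a real-valued second layer has bounded capacity. It rests on the following deterministic lemma.

\begin{lemma}\label{lem:rescale}
Let $\phi_1,\dots,\phi_N\in\R^m$ with $16\le m\le N$, and let $\epsilon\in(0,1)$. Consider all $A\in\R^{d\times m}$ such that $A\phi_i\ne0$ for every $i$. To each of them one can assign weights $\lambda_i>0$ and a subspace $S_A\subseteq\R^N$ of dimension at most $m$ with the following properties.
\begin{itemize}
\item[(1)] We have $1\le\lambda_i|A\phi_i|\le1+\epsilon$. The matrix with rows $\lambda_iA\phi_i$ has all its columns in $S_A$.
\item[(2)] The matrices $A$ fall into at most $\exp\big(C_\epsilon(N\ln\ln m+m\ln N)\big)$ classes. Within a class, the subspaces have equal dimension and $\|\Pi_{S_A}-\Pi_{S_{A'}}\|\le2N^{-2}$.
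\end{itemize}
\end{lemma}

Lemma~\ref{lem:rescale} is proved in Appendix~\ref{app:rescale}, and Theorem~\ref{thm:upper} in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:capacity} ii).}
If $e^{2r_2}\le x$, apply Theorem~\ref{thm:upper}(1) with $r=r_1+r_2$. If $\ln V/\ln d\to\infty$, then $\ln(V/d)\sim\ln V$. Apply Theorem~\ref{thm:upper}(2), with a constant feature for the output bias. \hfill$\square$

\subsection{Limiting Precision}

\noindent\textbf{Proof of Theorem~\ref{thm:limit}.}
For $r_1=r_2=R\ln2$, the efficiency tends to $\alpha/(r_1+r_2)$. The first case of Eq.~\eqref{eq:capacity} reads $4^R\le1+4R\ln2$, which means $R\le R^*$. Part i) now follows from Theorem~\ref{thm:capacity} i) and Theorem~\ref{thm:upper}(1).

The two branches of Eq.~\eqref{eq:capacity} agree at $e^{2r_2}=x$. Beyond that point, the derivative in $r_2$ is $xe^{-2r_2}<1$, so $\alpha^*<r_1+r_2$. Also $x\sim2r_1$ as $r_1\to\infty$. Together with Theorem~\ref{thm:capacity}, this proves part ii).

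For part iii), take $k=1$, $\mathcal C=\{-1,1\}$ and $Q=\operatorname{sign}$. Let $\kappa$ have density proportional to $e^{\lambda|z|}$ with respect to $\gamma_1$, where $\lambda=1.48$. Write $\varphi_\lambda\approx0.13344$ for the normal density at $\lambda$, and $\pi_\lambda=\PP(g\le\lambda)\approx0.93056$. The normalizing constant is $2e^{\lambda^2/2}\pi_\lambda$, so
\[
\E_\kappa|z|=\lambda+\frac{\varphi_\lambda}{\pi_\lambda}>1.6233,\qquad
\KL(\kappa\|\gamma_1)=\frac{\lambda^2}2+\frac{\lambda\varphi_\lambda}{\pi_\lambda}-\ln(2\pi_\lambda)<0.687<\ln2 .
\]
Conditioning $\kappa$ on a long symmetric interval makes its density bounded and preserves both inequalities. Theorem~\ref{thm:block} then reaches $\alpha=1.3175$, and $1.3175>0.95\cdot2\ln2$. The two layer scales can be removed, because ReLU is positively homogeneous and recall does not depend on the scale of $f$. \hfill$\square$

\section{Numerical Values}\label{sec:num}

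Table~\ref{tab:values} evaluates Eq.~\eqref{eq:capacity} at equal precisions. Every entry can be approached under Eq.~\eqref{eq:regime}, and every entry is optimal when $\ln V/\ln d\to\infty$. In that regime, plain sign weights store more per bit than any $2$-bit format. The best $1$-bit format stores more per bit than any $1.58$-bit format.

\begin{table}[ht]
\centering
\caption{Capacity of the MLP block with $R$ bits per weight in both layers.}\label{tab:values}
\begin{tabular}{lcccccccc}
\toprule
$R$ & $0.5$ & $R^*$ & $1$ & $\log_23$ & $2$ & $4$ & $8$ & $16$\\
\midrule
Bits of knowledge per weight & 0.500 & 0.906 & 0.999 & 1.525 & 1.850 & 3.129 & 5.332 & 9.542\\
Efficiency & 1 & 1 & 0.999 & 0.962 & 0.925 & 0.782 & 0.667 & 0.596\\
\bottomrule
\end{tabular}
\end{table}

The formula also says how to divide a budget between the layers. At an average of $R$ bits per weight, $\alpha^*=r_1+r_2$ holds exactly when the second layer receives at most $\frac12\log_2(1+4R\ln2)$ bits per weight. For $R=4$, this is about $1.8$ bits.

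\section{Conclusions and Prospects}\label{sec:con}

We obtained three results for a quantized MLP block. (1) Its storage capacity is given by Eq.~\eqref{eq:capacity}. (2) It reaches the information-theoretic limit up to $R^*\approx0.906$ bits per weight, and falls short of that limit above $R^*$. (3) Sign weights come within $5\%$ of the limit.

The scope of these statements has several limits. For a polynomial vocabulary and $e^{2r_2}>x$, our bounds can differ by a factor of up to $\ln V/\ln(V/d)$, so there we do not show that waste begins exactly at $R^*$. The capacity is optimized over formats, and for a prescribed alphabet we give only bounds. The construction proves that the weights exist, and it gives no efficient way to find them. Finally, the threshold concerns one block with Gaussian data. It would be valuable to know how depth moves the threshold, and how much of the capacity gradient descent can reach.

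\appendix

\section{Full Proof of Lemma~\ref{lem:transport}}\label{app:transport}

\noindent\textbf{The activation.} Let $\xi(q)=\E\psi(g)\psi(g')$ for standard normal variables of correlation $q$. With the normalized Hermite polynomials $\mathrm{He}_j$, we have
\[
\xi(q)=\sum_{j\ge1}\xi_jq^j,\qquad\xi_j=\big(\E\psi(g)\mathrm{He}_j(g)\big)^2,\qquad\sum_{j\ge1}\xi_j=1 .
\]
Gaussian integration by parts shows that $\xi_1$ is the number defined earlier. By Cauchy--Schwarz, $\xi_j\le(1+o(1))\E[\mathrm{He}_j(g)^2;g>\theta]\to0$ for each fixed $j$. Hence $\xi(q_0)\to0$ for each fixed $q_0\in(0,1)$. We also have
\begin{equation}\label{eq:xi}
|\xi(q)|\le\xi_1|q|+q^2\quad(|q|\le1),\qquad|\xi(q)|\le|q|\,\xi(q_0)/q_0\quad(|q|\le q_0).
\end{equation}

\noindent\textbf{Overlaps.} Put $J=\KL(\kappa\|\gamma_k)/k$, and fix $\epsilon>0$ with $J+2\epsilon<k^{-1}\ln|\mathcal C|$. Let $b,b'$ be independent rows and $q=\ip b{b'}$. Then $q$ is the average of $d/k$ independent copies of the symmetric variable $\ip c{c'}$, where $c,c'$ are independent and uniform in $\mathcal C$. Hoeffding's inequality gives
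\begin{equation}\label{eq:hoeffding}
\PP(|q|>s)\le2e^{-ds^2/(2k)} .
\end{equation}
For $\beta>0$, Markov's inequality gives $\PP(q>q_0)\le\big(e^{\beta(1-q_0)}\E e^{\beta(\ip c{c'}-1)}\big)^{d/k}$. The expectation tends to $1/|\mathcal C|$ as $\beta\to\infty$. We can therefore fix $q_0<1$ with
\begin{equation}\label{eq:collision}
\PP(|q|>q_0)\le2e^{-(J+2\epsilon)d}.
\end{equation}

Let $\rho=\ip{\hat w(b)}{\hat w(b')}$ and $\zeta=\rho-\xi(q)$, and condition on $b,b'$. The quantities $\ip{w(b)}{w(b')}$, $|w(b)|^2$ and $|w(b')|^2$ have means $\xi(q)$, $1$ and $1$. Each is an average of $N$ independent variables of sub-exponential norm at most $C\Lambda^2$. Since $|\zeta|\le2$, Bernstein's inequality gives $\PP(|\zeta|>s\mid b,b')\le6e^{-cNs^2/\Lambda^4}$ for all $s>0$. For every fixed $C_0$, it follows that
\begin{equation}\label{eq:zeta}
\E\big[e^{2C_0d\zeta^2}\mid b,b'\big]\le1+d^{-1+o(1)} .
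\end{equation}
The same tail bound and Eqs.~\eqref{eq:scales}, \eqref{eq:xi} and~\eqref{eq:hoeffding} give
\begin{equation}\label{eq:rho}
\E\rho^2\le C\left(\xi_1^2/d+d^{-2}+\Lambda^4/N\right)\le C\xi_1^2/d .
\end{equation}

\noindent\textbf{One neuron.} Let $p=p_0^{\otimes d/k}$ be the density of $z$. The variable $\ln p(z)$ has mean $Jd$ and is a sum of independent, identically distributed terms that are bounded above. Thus $\PP(\ln p(z)>(J+\epsilon)d)\le e^{-cd}$.

Let $\tilde p$ be the density of $z$ conditioned on the complementary event, and let $\tilde{\mathcal K}$ be the corresponding kernel. Resampling $z$ on the exceptional event shows that $W_2(\Gamma\mathcal K,\Gamma\tilde{\mathcal K})\le e^{-cd}$, with a smaller $c$.

The law $\Gamma\tilde{\mathcal K}$ has density $L(X)=\E_b\,\tilde p(X^\top\hat w(b))$ with respect to $\Gamma$. Hence $\E_\Gamma L^2=\E_{b,b'}\Psi(\rho)$. Here $\Psi(\rho)=\E\tilde p(X_1)\tilde p(X_2)$, for standard Gaussian vectors $X_1,X_2\in\R^d$ with coordinatewise correlation $\rho$. We have two bounds,
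\[
\Psi(\rho)\le\sup\tilde p\le2e^{(J+\epsilon)d}\qquad\text{and}\qquad\Psi(\rho)\le(1+e^{-cd})\,e^{C_0d\rho^2},\quad C_0=\sup p_0 .
\]
For the second, bound $\tilde p$ by $p$ times its normalizing factor. Since $p_0$ is even, it has no Hermite component of degree one. Each block therefore contributes a factor of at most $1+\rho^2\E_{\gamma_k}p_0^2\le1+C_0\rho^2$.

Use the first bound when $|q|>q_0$, and the second otherwise. Since $\rho^2\le2\xi(q)^2+2\zeta^2$, Eqs.~\eqref{eq:collision} and~\eqref{eq:zeta} yield
\[
\E\,\E_\Gamma L^2\le4e^{-\epsilon d}+(1+d^{-1+o(1)})\,\E\big[e^{2C_0d\xi(q)^2};|q|\le q_0\big].
\]
For large $d$ and $|q|\le q_0$, Eq.~\eqref{eq:xi} gives $2C_0\xi(q)^2\le q^2/(8k)$. Using $e^y\le1+ye^y$ and Eq.~\eqref{eq:hoeffding}, we bound the last expectation by
\[
1+4C_0\,\E\big[d(\xi_1^2q^2+q^4)\,e^{dq^2/(8k)}\big]\le1+C(\xi_1^2+1/d).
\]
As $\xi_1=d^{-o(1)}$, we obtain $\E\,\E_\Gamma L^2\le1+C\xi_1^2$. Eq.~\eqref{eq:talagrand} now gives $\E W_2(\Gamma,\Gamma\mathcal K)\le C\xi_1$.

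\noindent\textbf{All neurons.} If the same $(b,z)$ is planted into two matrices, their difference is multiplied by an orthogonal projection. So $\mathcal K$ does not increase $W_2$, and
\[
W_2(\Gamma,\Gamma\mathcal K^h)\le\sum_{l=0}^{h-1}W_2(\Gamma\mathcal K^l,\Gamma\mathcal K^{l+1})\le h\,W_2(\Gamma,\Gamma\mathcal K).
\]
Since $h=\Theta(d)$, the lemma follows. \hfill$\square$

\section{Full Proof of Lemma~\ref{lem:margin}}\label{app:margin}

\noindent\textbf{The coupling.} Let $G\sim\Gamma$, the keys, and all $b_l,z_l$ be independent. Let $U^*$ be the result of planting the $h$ neurons into $G$ in order. Given the keys, $U^*$ has law $\Gamma\mathcal K^h$. Attach to $U^*$ a matrix $U\sim\Gamma$ through an optimal coupling, and draw $u_v$ for $v>N$ independently. The data then have their correct joint law, and $\E\|U-U^*\|_F\le C\xi_1d$ by Lemma~\ref{lem:transport}.

Write $\psi_i=\psi(Be_i)\in\R^h$ and $F_i=F(e_i)$. Let $\Phi\in\R^{N\times h}$ have rows $\psi_i/\sqrt N$. Its columns are the vectors $w(b_l)$. Let $\hat\Phi$ have columns $\hat w(b_l)$.

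\noindent\textbf{Norm bounds.} The matrices $\sqrt dB$, $Z$ and $A^\top$ have independent centered rows of bounded sub-Gaussian norm. So $\|B\|\le C$ and $\|Z\|,\|A\|\le C\sqrt d$ w.h.p.

Given such a $B$, the map $e\mapsto\psi(Be)$ is centered and $C\Lambda$-Lipschitz. Its covariance is $\sum_j\xi_j(BB^\top)^{\circ j}$, where $\circ$ denotes the entrywise power. The matrix $BB^\top$ is positive semidefinite with unit diagonal, so Schur's inequality gives $\|(BB^\top)^{\circ j}\|\le\|BB^\top\|\le C$. The covariance estimate of Section~\ref{sec:pre} then gives $\|\Phi\|\le C$ w.h.p. As $G$ is independent of $\Phi$, we also have $\|\Phi^\top G\|\le C\sqrt d$ w.h.p. Gaussian concentration and Bernstein's inequality give, w.h.p.\ for all $i$ and $l$,
\begin{equation}\label{eq:norms}
|\psi_i|=(1+o(1))\sqrt h,\qquad|w(b_l)|=1+O(d^{-1/2}).
\end{equation}

\noindent\textbf{An explicit approximation.} Let $H=\hat\Phi^\top\hat\Phi-\mathrm{Id}$, and let $H_-$ be its strictly lower triangular part. Step $l$ adds $\hat w(b_l)y_l^\top$ to the current matrix, where
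\[
y_l=z_l-G^\top\hat w(b_l)-\sum_{j<l}H_{lj}y_j .
\]
Thus $U^*=G+\hat\Phi Y$, where $(\mathrm{Id}+H_-)Y=Y_0$ and $Y_0=Z-\hat\Phi^\top G$.

The symmetric part of $\mathrm{Id}+H_-$ is $\mathrm{Id}+H/2\succeq\mathrm{Id}/2$, so $\|(\mathrm{Id}+H_-)^{-1}\|\le2$. Hence
\[
\|Y-Y_0\|_F\le2\|H\|_F\|Y_0\|\le C\sqrt d\,\|H\|_F .
\]
By Eq.~\eqref{eq:rho}, $\E\|H\|_F^2\le C\xi_1^2d$. By Eq.~\eqref{eq:norms}, $\hat\Phi$ equals $\Phi$ times a diagonal matrix $\mathrm{Id}+O(d^{-1/2})$. Replacing $\hat\Phi$ by $\Phi$ in $\hat\Phi(Z-\hat\Phi^\top G)$ therefore costs $O(\sqrt d)$ in Frobenius norm. Markov's inequality and Eq.~\eqref{eq:scales} now give, w.h.p.,
\begin{equation}\label{eq:decomposition}
U=\Phi Z+(\mathrm{Id}-\Phi\Phi^\top)G+\Delta,\qquad\Lambda\|\Delta\|_F\le\tau^{1/2}\Lambda\xi_1d\le d\tau^{-7}.
\end{equation}
For $v\le N$, split the logit accordingly as
\[
\ip{u_v}{F_i}=s_{iv}+n_{iv}+\ip{\Delta_v}{F_i}.
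\]
For $v>N$, put $s_{iv}=0$, $\Delta_v=0$ and $n_{iv}=\ip{u_v}{F_i}$.

\noindent\textbf{Signal.} Let $\mu=\E_\kappa\ip z{Q(z)}/k$. Eq.~\eqref{eq:conditions} says that $\mu>\sqrt{2\alpha}$. Fix $\epsilon\in(0,1)$ with $\mu>(1+4\epsilon)\sqrt{2\alpha}$.

The vector $\psi_i$ is independent of $Z$. Given $\psi_i$, the quantities $\ip{Z^\top\psi_i}{A\psi_i}$ and $|A\psi_i|^2$ are sums of $d/k$ independent terms, one per block, of sub-exponential norm at most $C|\psi_i|^2$. Their means are $\mu d|\psi_i|^2$ and $d|\psi_i|^2$, because distinct neurons are independent and centered. Bernstein's inequality gives, w.h.p.\ for all $i$,
\[
|F_i|=1+o(1),\qquad s_{ii}=\frac{\ip{Z^\top\psi_i}{A\psi_i}}{\sqrt{Nhd}}=(1+o(1))\,\mu\sqrt{P/N}\ge(1+3\epsilon)\tau .
\]
For $v\le N$ with $v\ne i$, condition on $B$, $Z$ and $e_i$. Then $s_{iv}=\ip{\psi_v}{ZF_i}/\sqrt N$ is a centered function of $e_v$ with Lipschitz constant $C\Lambda\sqrt{d/N}=d^{-1/2+o(1)}$. So w.h.p.\ all these terms are at most $1$.

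\noindent\textbf{Noise.} Given $B$, $Z$ and the keys, each $n_{iv}$ is a centered Gaussian variable. Its variance is $1+o(1)$, since every row of $\Phi\Phi^\top$ has length $O(\sqrt{h/N})$. Put
\[
\nu_i=(-n_{ii}-\epsilon\tau)_++\max_{v\ne i}\big(n_{iv}-(1+\epsilon)\tau\big)_+ .
\]
The Gaussian tail bounds the conditional mean of $\nu_i^2$ by $V^{-\epsilon^2+o(1)}+V^{1-(1+\epsilon)^2+o(1)}$. Hence w.h.p.\ $|\nu|^2\le NV^{-\epsilon^2/2}\le d^2\tau^{-14}$.

\noindent\textbf{Displacement.} The matrix $\Delta$ may depend on the network, so we need a bound that holds in all directions. Let $m_0=\lceil d/\ln N\rceil$. Fix $T\subseteq[N]$ with $|T|=m_0$, and unit vectors $a\in\R^T$ and $a'\in\R^h$. Given $B$, the sum $\sum_{i\in T}a_i\ip{a'}{\psi_i}$ is a centered $C\Lambda$-Lipschitz function of the keys. Take a union bound over $T$ and over $1/4$-nets of the two spheres. There are at most $N^{m_0}9^{m_0+h}\le e^{Cd}$ choices. So w.h.p.\ every matrix $(\psi_i)_{i\in T}$ has norm at most $C\Lambda\sqrt d$. Since $\|A\|\le C\sqrt d$, there is a constant $C_1$ with
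\begin{equation}\label{eq:rip}
\sum_{i\in T}\ip{y}{F_i}^2\le C_1^2\Lambda^2|y|^2\qquad\text{for all }y\in\R^d\text{ and }|T|\le m_0 .
\end{equation}

Define $t_v=C_1\Lambda|\Delta_v|/\sqrt{m_0}$. By Eq.~\eqref{eq:rip}, fewer than $m_0$ indices $i$ satisfy $|\ip{\Delta_v}{F_i}|>t_v$. Applying Eq.~\eqref{eq:rip} to this set of indices gives
\[
\sum_i\big(|\ip{\Delta_v}{F_i}|-t_v\big)_+^2\le C_1^2\Lambda^2|\Delta_v|^2 .
\]
Put $\omega_i=\max_v(|\ip{\Delta_v}{F_i}|-t_v)_+$. Summing over $v$ and using Eq.~\eqref{eq:decomposition}, we get $|\omega|\le C_1d\tau^{-7}$ and $|t|\le C_1\sqrt d\,\tau^{-6}$.

\noindent\textbf{Conclusion.} For $v\ne i$, the three estimates give
\[
\ip{u_i-u_v}{F_i}\ge\epsilon\tau-1-\nu_i-2\omega_i-t_i-t_v .
\]
For large $d$, Eqs.~\eqref{eq:margin} and~\eqref{eq:deficits} follow with $\delta_i=\nu_i+2\omega_i+4t_i$. \hfill$\square$

\section{Full Proof of Lemma~\ref{lem:repair}}\label{app:repair}

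Let $\eta=C\tau/\sqrt D=o(1)$, with $C$ large. By Bernstein's inequality, w.h.p.\ the matrices $(\ip{e_i'}{e_j'}/D)$ and $(\ip{u_v'}{u_{v'}'}/D)$ differ from the identity by at most $\eta$ in every entry. Define
\[
F'(e')=\frac2D\sum_{j=1}^N\Big[\delta_j\Big(\frac{\ip{e_j'}{e'}}D-\eta\Big)-t_j\Big]u_j' .
\]
Its coefficients are bounded by $d^C$. Let $c_{ij}$ be the value of the $j$-th bracket at $e'=e_i'$. Since $\delta_i\ge4t_i$, we have
\[
(3/4-2\eta)\delta_i\le c_{ii}\le\delta_i,\qquad-2\eta\delta_j-t_j\le c_{ij}\le-t_j\quad(j\ne i).
\]
The logit of token $v$ at key $i$ is $2\sum_jc_{ij}\ip{u_j'}{u_v'}/D$.

Given the keys and $u_v'$, the terms with $j\notin\{i,v\}$ sum to a centered Gaussian variable. Its standard deviation is at most $C(\eta|\delta|+|t|)/\sqrt D=O(\tau^{-3})$. There are at most $V^2=e^{\tau^2}$ pairs $(i,v)$, so w.h.p.\ all these sums are $O(\tau^{-2})$.

For $v=i$, the remaining term is at least $(3/2-o(1))\delta_i$. For $v\ne i$, the term $j=i$ is at most $2\eta\delta_i$. The term $j=v$ is present only when $v\le N$, and it is at most $-2(1-\eta)t_v\le-t_v$. Subtracting the two logits proves the lemma. \hfill$\square$

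\section{Finishing the Proof of Theorem~\ref{thm:block}}\label{app:block}

Let $d_1$ be the largest multiple of $k$ not exceeding $d-d/\tau^2$. Put $D=d-d_1$ and $h_1=h-2D$. Since $h_1d_1=(1-o(1))P$, Eq.~\eqref{eq:regime} holds for $(d_1,h_1)$ with the same $\alpha$.

Apply Lemma~\ref{lem:margin} to the first $d_1$ coordinates of the keys and embeddings, with $h_1$ neurons. The last $D$ coordinates are independent of the resulting $\delta$ and $t$, so Lemma~\ref{lem:repair} applies to them. The identity $e'=\sigma(e')-\sigma(-e')$ realizes $F'$ with the remaining $2D$ neurons, whose input weights are fixed.

Round the coefficients of $F'$ to multiples of $d^{-10}$. All keys and embeddings have length at most $2\sqrt d$ w.h.p., so the logits change by $o(1)$. The block $f=(F,F')$ then satisfies $\ip{u_i-u_v}{f(e_i)}\ge1-o(1)>0$ for all $i$ and all $v\ne i$.

It remains to count the possible layers. There are at most $|\mathcal C|^{P/k}$ first layers. There are at most $M^{P/k}\exp(CD^2\ln d)$ second layers, and $D^2\ln d=O(d^2/\tau^2)=o(P)$. These two sets do not depend on the data, and they form the required format. \hfill$\square$

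\section{Full Proof of Lemma~\ref{lem:rescale}}\label{app:rescale}

Put $n_i=|A\phi_i|$. Among the vectors $\phi_i/n_i$, choose a basis of their span with maximal volume. Let $J$ be its index set, so $|J|\le m$. Write $\phi_i=\sum_{j\in J}c_{ij}\phi_j$. The coefficients $c_{ij}$ depend on $A$ only through $J$.

Let $\ell_i=\max_{j\in J}|c_{ij}|n_j$. Cramer's rule and maximality give $\ell_i\le n_i$. The triangle inequality gives $n_i\le m\ell_i$. Let $s_i\in[1,m]$ be the largest integer power of $1+\epsilon$ not exceeding $n_i/\ell_i$. Define
\[
\lambda_i=\frac1{s_i\ell_i},\qquad T_{ij}=\lambda_ic_{ij}n_j\quad(i\in[N],\ j\in J),
\]
and let $S_A$ be the column space of $T$. Then $1\le\lambda_in_i\le1+\epsilon$ and $\lambda_iA\phi_i=\sum_{j\in J}T_{ij}A\phi_j/n_j$. This proves (1).

Classify $A$ by the set $J$, the vector $(s_i)$, and the signs of the linear forms
\[
|c_{ij}|n_j-\beta|c_{il}|n_l,\qquad i\in[N],\quad j,l\in J,\quad\beta\in N^{-3}\mathbb Z\cap[0,1],
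\]
in the variables $(n_j)_{j\in J}$. There are at most $(N+1)^m$ choices of $J$ and $(C_\epsilon\ln m)^N$ choices of $(s_i)$. An arrangement of $K$ hyperplanes in dimension at most $m$ has at most $(2K+1)^m$ faces. So there are $N^{O(m)}$ sign patterns, which gives the stated number of classes.

The signs determine an index attaining $\ell_i$. They also determine every ratio $|c_{ij}|n_j/\ell_i$ to within $N^{-3}$. Two matrices $T,T'$ from one class thus satisfy $\|T-T'\|\le\sqrt{Nm}\,N^{-3}\le N^{-2}$. Their rows indexed by $J$ form the identity matrix, so both have rank $|J|$ and smallest singular value at least $1$. Every unit vector in either column space is therefore within $N^{-2}$ of the other space. The two projections differ by at most $2N^{-2}$, which proves (2). \hfill$\square$

\section{Full Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We condition on the keys throughout.

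\noindent\textbf{Part (1).} Fix $f$, and condition also on the unordered set of embeddings. This determines the winning embedding at each key. The assignment of embeddings to tokens is still a uniform permutation. So $f$ recalls all facts with probability at most $(V-N)!/V!\le(e/V)^N=e^{-(\alpha+o(1))P}$. A union bound over $\mathcal F$ finishes this part.

\noindent\textbf{Part (2).} If $e^{2r_2}\le x$, the claim follows from part (1). We therefore assume $e^{2r_2}>x$, and read the case $\mathcal A=\R^{d\times m}$ as $r_2=\infty$. Put $\tau_0=\sqrt{2\ln(V/d)}$. Choose $y>2\alpha^*$ and $\epsilon\in(0,1/2)$ such that, for large $d$,
\begin{equation}\label{eq:y}
\Big(\frac{1-2\epsilon}{1+\epsilon}\Big)^2N\tau_0^2\ge yP .
\end{equation}
When $r_2$ is finite, we have $2\alpha^*<x$, and we may also take $y<x$.

\emph{Recall forces correlation.} For large $d$, we have $\PP(g>(1-\epsilon)\tau_0)\ge(V/d)^{\epsilon-1}$. Hence a fixed unit vector $a$ satisfies $\max_v\ip{u_v}a\le(1-\epsilon)\tau_0$ with probability at most $\exp(-d(V/d)^\epsilon)$. Since $V/d\ge d^{1-o(1)}$, we may take a union bound over a $1/d$-net of size $(3d)^d$. Also $\max_v|u_v|\le2\sqrt d$ w.h.p. So w.h.p.
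\[
\max_v\ip{u_v}a\ge(1-2\epsilon)\tau_0|a|\qquad\text{for all }a\in\R^d .
\]

Put $\phi_i=\phi(e_i)$. A pair $(\phi,A)$ with some $A\phi_i=0$ does not recall all facts. For every other pair, take $\lambda_i$ and $S_A$ from Lemma~\ref{lem:rescale}. Let $X$ be the matrix with rows $\lambda_iA\phi_i$, divided by its Frobenius norm. Neither $X$ nor $S_A$ depends on $U$. If the pair recalls all facts, then $\ip{u_i}{A\phi_i}\ge(1-2\epsilon)\tau_0|A\phi_i|$ for every $i$. By Eq.~\eqref{eq:y}, this implies
\begin{equation}\label{eq:correlation}
\ip UX\ge\sqrt{yP}.
\end{equation}

\emph{No subspace captures too much energy.} Append $m$ independent Gaussian rows to $U$, and call the result $\bar U$. Extend $X$ by zero rows. Enlarge $S_A$ by the first $m-\dim S_A$ new coordinate directions, and call the result $\bar S$. For a fixed pair, $\|\Pi_{\bar S}\bar U\|_F^2$ is a $\chi^2_{md}$ variable, and $md=(1+o(1))P$.

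We have $N\ln\ln m+m\ln N=o(P)$. Lemma~\ref{lem:rescale} therefore gives at most $e^{(r_1+o(1))P}$ classes over all $\phi\in\mathcal B$. Choose one representative in each. Since $\|\bar U\|_F\le N$ w.h.p., passing to the representative changes $\|\Pi_{\bar S}\bar U\|_F$ by $o(1)$. For any fixed $x'>x$, we have $I(x')>I(x)=r_1$. A union bound thus shows that w.h.p.
\begin{equation}\label{eq:energy}
\|\Pi_{\bar S}\bar U\|_F^2\le x'P\qquad\text{for all pairs }(\phi,A).
\end{equation}
The columns of $X$ lie in $\bar S$, so $\ip UX^2\le\|\Pi_{\bar S}\bar U\|_F^2$. If $r_2=\infty$, then $y>x$. We take $x'<y$, and Eqs.~\eqref{eq:correlation} and~\eqref{eq:energy} are incompatible.

\emph{Finite rates.} Now $0<x-y<xe^{-2r_2}<1$. Choose $x'>x$ such that $\beta=x'-y$ is still less than $xe^{-2r_2}$. For a fixed pair, $\ip UX$ is standard normal, and $\|\Pi_{\bar S}\bar U\|_F^2-\ip UX^2$ is an independent $\chi^2_{md-1}$ variable. If the pair satisfies both Eq.~\eqref{eq:correlation} and Eq.~\eqref{eq:energy}, this second variable is at most $\beta P$. The probability of this is at most $\exp(-(y/2+I(\beta)-o(1))P)$. Finally,
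\[
\frac y2+I(\beta)=\frac{x'-1-\ln\beta}2>\frac{x-1-\ln x}2+r_2=r_1+r_2 .
\]
A union bound over the $e^{(r_1+r_2+o(1))P}$ pairs completes the proof. \hfill$\square$

\end{document}
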